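# A SHORT PROOF THAT GREEDY POSITIONS IMPROVE COUNTSKETCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned CountSketch chooses the positions of its non-zero entries from data. The central theorem of *A Framework for Learned CountSketch* says that, for low-rank approximation (LRA) of spiked covariance and Zipfian inputs, greedy positions beat random ones by a constant factor.

We give a short, elementary proof. For nearly orthogonal rows, the loss of any CountSketch is determined, up to a factor of about two, by the total squared norm of the rows that land in an occupied bin. The greedy algorithm minimizes this quantity in its first $k$ steps, so its later steps need no analysis. The argument requires a smaller ambient dimension and gives an $\Omega(\log k)$ advantage on Zipfian inputs. We also give a short proof of the same paper's guarantee for $k$-means.

## 1 INTRODUCTION

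When an algorithm runs on many similar inputs, some of its random choices can be replaced by trained ones. Sketching is a natural example. To approximate a matrix $A$, one forms a small product $SA$ and looks for a solution in its row space. If $S$ is a CountSketch (Charikar et al., 2002), this amounts to hashing the rows of $A$ into bins and taking a signed sum in each bin.

*A Framework for Learned CountSketch*, cited below as [FLC], trains the hash function greedily. Its Theorem 4.5 justifies this stage by showing that it beats random hashing on two input distributions. The proof follows the algorithm through all its steps and shows that a light row never joins a heavy one. This requires Gram–Schmidt estimates for the changing bin sums. We show that the theorem can be proved without knowing where the later rows go.

**Our results.**

- **A short proof of the greedy theorem** (Theorem 4.1). It covers both distributions at the parameters of [FLC], with $\eta=1/6$. The whole proof is Appendix A, and it invokes no sketching result.
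- **Stronger conclusions from the same proof.** The spiked model needs only $d\gg n^2$, in place of $d=\Omega(n^6\ell^2)$. The Zipfian advantage grows like $\log k$. Random positions lose even if their values are optimized for the input.
- **A short proof of the $k$-means guarantee** (Theorem 4.4, which implies Theorem 4.6 of [FLC]). It is independent of the rest.

**Related work.** Learned sketches for LRA are due to Indyk et al. (2019). The greedy theorem also appears in Liu et al. (2020), whose proof outline is the one described above, and in Li et al. (2023). We know of no shorter proof.

We keep three ingredients of [FLC] and prove them again: the first $k$ rows go to distinct bins (its Lemma C.6), a bin of orthogonal rows captures no more than its largest squared norm (Observation C.17), and random hashing is analyzed by counting collisions. What we add is a matching upper bound on the loss and a comparison with orthogonal rows that holds for all sketches at once. The comparison is the usual subspace embedding argument, as in Sarlós (2006). Together, these remove the Gram–Schmidt estimates (C.2–C.5, C.7–C.9, C.13) and both inductions over the later steps (C.10, C.15).

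In frequency estimation, separating the heavy items of a Zipfian input was already known to save a logarithmic factor in some regimes (Hsu et al., 2019; Aamand et al., 2019).

## 2 PRELIMINARIES

**Notation.** For LRA, the input $A\in\mathbb R^{n\times d}$ has rows $a_i$ with *weights* $p_i=\|a_i\|^2$, numbered so that $p_1\ge\dots\ge p_n>0$. We assume $k<n\le d$ and put

$$D=\operatorname{diag}(\sqrt{p_1},\dots,\sqrt{p_n}),\qquad T=\sum_{i>k}p_i .$$

**Definition 2.1 (Sparse sketch).** A *sparse sketch* $S$ has one non-zero entry $\sigma_i$ in each column $i$. The position of this entry is the *bin* of row $a_i$. In a *classical CountSketch*, all positions and signs $\sigma_i\in\{\pm1\}$ are independent and uniform.

**Definition 2.2 (Loss).** As in Appendix C of [FLC], sketches for LRA have $k$ rows. The rank constraint is then automatic, and the error of the best rank-$k$ approximation in $\operatorname{rowsp}(SA)$ is

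$$\mathcal L_A(S)=\sum_i\operatorname{dist}^2\big(a_i,\operatorname{rowsp}(SA)\big)=\min_X\|(I-XS)A\|_F^2 .$$

**Definition 2.3 (Input distributions).** In both distributions, the weight of each row is the same in every sample.

- *Spiked covariance.* The rows have independent, uniformly random directions. The first $s<k$ rows are *heavy*, with weight $\ell$. The others have weight $1$.
- *Zipfian.* The rows are orthogonal and come in levels $j=1,2,\dots$. Level $j$ has $2^{j+1}$ rows of weight $n^2/4^j$.

## 3 FRAMEWORK

**The greedy stage.** Algorithm 1 of [FLC], with its LRA objective, takes a non-empty finite training set $\mathcal A_{\rm train}$ and starts from $S=0$. For $t=1,\dots,n$, it fills column $t$ with the position and sign that minimize $\sum_{A'\in\mathcal A_{\rm train}}\mathcal L_{A'}(S)$. Ties may be broken arbitrarily. We call the output $S_L$.

**Collision weight.** Say that row $i$ *collides* if its bin contains a row of smaller index. Each non-empty bin has exactly one non-colliding row, and that row has the largest weight in the bin. The *collision weight* of a sparse sketch is

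$$C(S)=\sum_{i\text{ collides}}p_i .$$

It depends only on the weights and the positions. We compare sketches through this number.

## 4 INSTANTIATIONS

### 4.1 LOW-RANK APPROXIMATION

**Theorem 4.1 (Greedy beats random).** *Draw $A$ and the training set, which may contain $A$, from one of the following distributions:*

1. *spiked covariance with $k>4e$, $0.7<\alpha<1$, $\alpha(k-1)\le s<k$ and $\ell\ge\frac{(4e+1)n}{\alpha k}$;*
2. *Zipfian with $k\ge 2^{10}-4$.*

*Let $S_C$ be a classical CountSketch. Then*

$$\mathcal L_A(S_L)\le\tfrac56\,\mathbb E_{S_C}\,\mathcal L_A(S_C).$$

*In case 1 this holds with probability at least $1-625n^2/d$ over the samples. In case 2 it always holds, and $5/6$ can be replaced by $10/(2h-3)$, where $h=\lfloor\log_2(k+4)\rfloor-2\ge8$.*

*The conclusions remain true if the values in $S_C$ are replaced by arbitrary non-zero reals, chosen after seeing $A$ and the positions.*

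**Remark 4.2.** These parameters include those under which [FLC] proves its Theorem 4.5. See its Lemmas C.12 and C.18 and Corollaries C.14 and C.19; the condition $k>4e$ appears in the proof of C.12. Those corollaries also take the expectation over $S_C$. Some such qualification is necessary, since $S_C=S_L$ has positive probability. Under their assumption $d=\Omega(n^6\ell^2)$, our failure probability is $O(n^{-4})$.

In [FLC], $\ell$ is defined as a norm but used as a squared norm. Our theorem covers both readings, since it imposes only a lower bound on the heavy weight and $\ell^2\ge\ell$.

**Remark 4.3.** The theorem in [FLC] asserts an unspecified constant advantage. Its calculations give the ratios $1.095$ for Zipfian inputs and $1+1/\alpha$ for spiked inputs. Theorem 4.1 improves the first. Appendix B, which is not needed for the theorem, improves the second and gives a version with high probability over $S_C$.

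### 4.2 $k$-MEANS CLUSTERING

Here $A$ is any $n\times d$ matrix. Write $\operatorname{cost}(\mathcal C)$ for the $k$-means cost of a partition $\mathcal C$ of its rows, and $\mathrm{OPT}$ for the minimum cost.

**Theorem 4.4 (Extending a sketch).** *Let $S\in\mathbb R^{m\times n}$ be a classical CountSketch and let $\epsilon>0$. With probability at least $1-8(k^2+k/\epsilon)/m$, the following holds for all subspaces $W\supseteq\operatorname{rowsp}(SA)$ and all $\gamma\ge1$. If $\mathcal C$ is a $\gamma$-approximate $k$-means partition of the rows projected onto $W$, then*

$$\operatorname{cost}(\mathcal C)\le\gamma(1+\epsilon)\,\mathrm{OPT}.$$

**Remark 4.5.** Take $\gamma=1$ and $m=O(k^2+k/\epsilon)$. The partitions obtained from $S$ and from any extension of $S$ then both cost between $\mathrm{OPT}$ and $(1+\epsilon)\mathrm{OPT}$. This gives both inequalities of Theorem 4.6 of [FLC], as stated in its Appendix A.2.

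## A CORRESPONDING TO SECTION 4.1: THE GREEDY STAGE

**Proof sketch.** The loss lies essentially between $C(S)$ and $2C(S)$. Greedy positions give $C=T$, while random positions give $\mathbb E\,C\ge2.6\,T$.

Call $A$ *$\delta$-orthogonal*, for $0\le\delta<1$, if $\|x^\top A\|^2=(1\pm\delta)\|x^\top D\|^2$ for every $x\in\mathbb R^n$.

**Lemma A.1.** *If $A$ is $\delta$-orthogonal, every sparse sketch satisfies $\mathcal L_A(S)\ge(1-\delta)\,C(S)$. If its values are $\pm1$, it also satisfies $\mathcal L_A(S)\le2(1+\delta)\,C(S)$.*

*Proof:* Apply the definition to each row of $I-XS$ and minimize over $X$. For every matrix $S$, this gives

$$\mathcal L_A(S)=(1\pm\delta)\,\mathcal L_D(S).\tag{A.1}$$

The rows of $SD$ have disjoint supports, so each row of $D$ projects onto the sum in its own bin. Summing over non-empty bins $B$,

$$\mathcal L_D(S)=\sum_ip_i-\sum_B\frac{\sum_{i\in B}\sigma_i^2p_i^2}{\sum_{i\in B}\sigma_i^2p_i}.\tag{A.2}$$

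Suppose the first row of $B$ has weight $p$ and its other rows have total weight $c$. The fraction for $B$ is a weighted average of the weights in $B$, so it is at most $p$. For values $\pm1$, it is at least $p^2/(p+c)\ge p-c$. Subtracting it from $p+c$ shows that the bin contributes at least $c$, and at most $2c$ for values $\pm1$. $\square$

**Lemma A.2.** *If each training matrix has linearly independent rows, the greedy stage puts rows $1,\dots,k$ in distinct bins. Hence $C(S_L)=T$.*

*Proof:* Let $t\le k$, suppose the earlier rows are in distinct bins, and fix a training matrix. Putting row $t$ in an empty bin makes the sketched row space equal to the span of the first $t$ rows. Putting it in an occupied bin gives a subspace of that span of dimension at most $t-1$. No row is closer to this smaller space, and one of the first $t$ rows lies outside it. So an empty bin is strictly better for every training matrix.

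After $k$ steps all bins are occupied. The colliding rows are therefore exactly those with $i>k$. $\square$

Under $S_C$, a row $i\le k$ collides with probability

$$1-\Big(1-\frac1k\Big)^{i-1}\ \ge\ 1-e^{-(i-1)/k}\ \ge\ 0.6\,\frac{i-1}{k},\tag{A.3}$$

because $1-e^{-x}\ge(1-1/e)x$ on $[0,1]$ by concavity. It remains to sum (A.3) for each distribution.

### A.1 SPIKED COVARIANCE

**Lemma A.3.** *In case 1, $\mathbb E\,C(S_C)\ge2.6\,T$. Moreover, $A$ is $\delta$-orthogonal with probability at least $1-n^2/(\delta^2d)$.*

*Proof:* At least $n-k=T$ rows collide. So $C(S_C)\ge T+(\ell-1)Z$, where $Z$ counts the colliding heavy rows. By (A.3), $\mathbb EZ\ge0.3\,s(s-1)/k$. Since $\ell-1\ge4en/(\alpha k)$ and $k\ge11$,

$$(\ell-1)\,\mathbb EZ\ \ge\ 1.2\,e\,n\cdot\frac{s}{\alpha k}\cdot\frac{s-1}{k}\ \ge\ 1.2\,e\,n\cdot\frac{10}{11}\cdot\frac6{11}\ >\ 1.6\,T .$$

For the second claim, write $A=DV$, where $V$ has independent uniform unit rows. Two such rows have mean squared inner product $1/d$, so $\mathbb E\|VV^\top-I\|_F^2\le n^2/d$. By Markov's inequality, $\|VV^\top-I\|_F\le\delta$ with the stated probability. On that event, $\|x^\top DV\|^2=(1\pm\delta)\|x^\top D\|^2$ for all $x$. $\square$

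### A.2 ZIPFIAN ROW NORMS

**Lemma A.4.** *In case 2, $\mathbb E\,C(S_C)\ge\frac{2h-3}{5}\,T$.*

*Proof:* Rescale so that rows of level $j$ have weight $4^{-j}$. This level consists of rows $2^{j+1}-3,\dots,2^{j+2}-4$. Its total weight is $2^{1-j}$, and the average of $i-1$ over it is $3\cdot2^j-9/2$. Levels $1,\dots,h$ lie among the first $k$ rows, so (A.3) gives

$$\mathbb E\,C(S_C)\ \ge\ \frac{0.6}{k}\sum_{j=1}^h\big(6-9\cdot2^{-j}\big)\ \ge\ \frac{2h-3}{5}\cdot\frac9k .\tag{A.4}$$

Write $k+4=x\,2^{h+2}$ with $1\le x<2$. After row $k$ come $(2-x)2^{h+2}$ rows of level $h+1$, and then levels of total weight at most $2^{-h}$. Hence

$$T\le(3-x)\,2^{-h}=\frac{4x(3-x)}{k+4}\le\frac9k .\qquad\square$$

*Proof of* **Theorem 4.1.** The rows of each training matrix are linearly independent, almost surely in case 1 and always in case 2. If $A$ is $\delta$-orthogonal, Lemmas A.1 and A.2 give

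$$\frac{\mathcal L_A(S_L)}{\mathbb E\,\mathcal L_A(S_C)}\ \le\ \frac{1+\delta}{1-\delta}\cdot\frac{2T}{\mathbb E\,C(S_C)},$$

whatever the non-zero values of $S_C$ are. In case 1, apply Lemma A.3 with $\delta=1/25$. The ratio is then at most $\frac{26}{24}\cdot\frac2{2.6}=\frac56$. In case 2 we may take $\delta=0$, and Lemma A.4 bounds the ratio by $\frac{10}{2h-3}\le\frac{10}{13}<\frac56$. $\square$

## B TWO REFINEMENTS

**Corollary B.1 (A sharper constant).** *In case 1 with $N$ training matrices, with probability at least $1-1600(N+1)n^4/d$,*

$$\mathbb E_{S_C}\,\mathcal L_A(S_C)\ge2.45\,\mathcal L_A(S_L)\ge(1+1/\alpha)\,\mathcal L_A(S_L).$$

*Proof:* Put $\delta=1/(40n)$ and $\kappa=\frac{1+\delta}{1-\delta}$, so that $\kappa^n\le e^{2/39}<1.06$. By Lemma A.3, $A$ and all training matrices are $\delta$-orthogonal with the stated probability.

Let $S_t$ be the sketch after $t$ steps. Formula (A.2) also holds for these partial sketches, and $\mathcal L_D(S_k)=T$. At each step $t>k$, the bin of row $k$ contains only rows of weight $1$. Adding row $t$ there would leave $\mathcal L_D$ unchanged, since the fraction for that bin stays equal to $1$. The greedy choice is at least as good on the training set, so (A.1) gives $\mathcal L_D(S_t)\le\kappa\,\mathcal L_D(S_{t-1})$.

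Thus $\mathcal L_A(S_L)\le(1+\delta)\kappa^{n-k}T$, while $\mathbb E\,\mathcal L_A(S_C)\ge2.6(1-\delta)T$. The ratio is at least $2.6/\kappa^n>2.45$. $\square$

**Corollary B.2 (High probability).** *In either case, if $A$ is $\frac1{25}$-orthogonal, then $\mathcal L_A(S_L)\le\frac{25}{27}\mathcal L_A(S_C)$ with probability $1-O(k^{-1/3})$ over $S_C$.*

*Proof:* For $i<j$, the probability that neither row collides is

$$(1-2/k)^{i-1}(1-1/k)^{j-i}\le(1-1/k)^{i-1}(1-1/k)^{j-1}.$$

So the collision indicators have non-positive covariances. Let $Y$ be the colliding weight within a set of rows of weight at most $p$. Then $\operatorname{Var}Y\le p\,\mathbb EY$, and Chebyshev's inequality gives $\Pr[Y<0.9\,\mathbb EY]\le100p/\mathbb EY$.

In case 1, take the heavy rows. Then $Y=\ell Z$ and $p/\mathbb EY=O(1/k)$. In case 2, take levels $2h/3\le j\le h$, rescaled as in Lemma A.4. Then $p=O(k^{-4/3})$, and the corresponding terms of (A.4) give $\mathbb EY=\Omega(h/k)$, which exceeds $2.6\,T$ for large $k$.

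In both cases $C(S_C)\ge0.9\cdot2.6\,T$ with the stated probability. Lemmas A.1 and A.2 now bound the ratio by $\frac56\cdot\frac{10}9=\frac{25}{27}$. $\square$

## C CORRESPONDING TO SECTION 4.2: $k$-MEANS

**Proof sketch.** The proof in [FLC] uses projection-cost preservation (Cohen et al., 2015) and a coreset argument (Feldman et al., 2013), which control all candidate solutions. One good set of centers in $\operatorname{rowsp}(SA)$ is enough. We obtain it by applying the sketched regression argument of Sarlós (2006) to the optimal partition, using the standard second-moment bound for CountSketch (Meng & Mahoney, 2013; Nelson & Nguyễn, 2013). The final Pythagorean step is as in [FLC].

*Proof of* **Theorem 4.4.** Let the columns of $Q$ be the normalized indicator vectors of the non-empty optimal clusters, and let $R=A-QQ^\top A$. Then $Q^\top Q=I$, $Q^\top R=0$ and $\|R\|_F^2=\mathrm{OPT}$.

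The symmetric matrix $\Delta=S^\top S-I$ has zero diagonal. Its entries above the diagonal are uncorrelated, with mean $0$ and variance $1/m$. Hence, for fixed vectors $x,y$,

$$\mathbb E\,(x^\top\Delta y)^2=\frac1m\sum_{i<j}(x_iy_j+x_jy_i)^2\le\frac2m\|x\|^2\|y\|^2 .$$

Sum over pairs of columns and apply Markov's inequality. With the stated probability,

$$\|Q^\top\Delta Q\|_F^2\le\tfrac14\qquad\text{and}\qquad\|Q^\top\Delta R\|_F^2\le\tfrac\epsilon4\,\mathrm{OPT}.$$

Then $G=Q^\top S^\top SQ=I+Q^\top\Delta Q$ is invertible, with $\|G^{-1}\|_2\le2$. The matrix

$$Y=QG^{-1}Q^\top S^\top SA=QQ^\top A+QG^{-1}Q^\top\Delta R$$

has at most $k$ distinct rows, all in $\operatorname{rowsp}(SA)$. Since $Q^\top R=0$,

$$\|A-Y\|_F^2=\|R\|_F^2+\|G^{-1}Q^\top\Delta R\|_F^2\le(1+\epsilon)\,\mathrm{OPT}.$$

Let $\Pi$ be the orthogonal projection onto $W$. Form $M$ by replacing each row of $A\Pi$ with the centroid of its cluster in $\mathcal C$. Because $\mathcal C$ is $\gamma$-approximate, $\|A\Pi-M\|_F^2\le\gamma\|A\Pi-Y\|_F^2$. The rows of both $M$ and $Y$ lie in $W$, so

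$$\begin{aligned}
\operatorname{cost}(\mathcal C)\le\|A-M\|_F^2&=\|A-A\Pi\|_F^2+\|A\Pi-M\|_F^2\\
&\le\gamma\big(\|A-A\Pi\|_F^2+\|A\Pi-Y\|_F^2\big)\\
&=\gamma\|A-Y\|_F^2\ \le\ \gamma(1+\epsilon)\,\mathrm{OPT}.\qquad\square
\end{aligned}$$
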